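# Frame duration and optimal rates for inf-convolution BV reconstruction in dynamic emission tomography.

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the accuracy of the Bergounioux–Papoutsellis model for dynamic emission tomography depends on the frame duration $\Delta$. The data are of order $n$ Poisson counts of the Radon transform of a bounded space-time BV activity in dimension $d\ge2$, with uniform scatter and detector cells no larger than $\min\{\Delta,n^{-1/2}\}$. The activity level varies over a fixed, sufficiently wide range. For fixed weight profiles and the best deterministic overall weight, the worst-case truncated squared error is, up to logarithms,
$$\min\{1,\ \Delta+n^{-1/(2d)}+(n\Delta)^{-1/d}\}.$$
Thus, up to logarithms, the model is minimax optimal exactly when $n^{-1/2}\le\Delta\le n^{-1/(2d)}$. For frames of length $O(1/n)$, no choice of four constant weights, even one depending on the data, recovers an activity that is not the sum of a function of time and a function of space.

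**Key words.** Dynamic Emission Tomography, Infimal Convolution Total Variation, Poisson Data, Minimax Rates, List-Mode Data

**AMS subject classifications.** 62G20, 65J20, 44A12, 92C55

## 1. Introduction.

This paper concerns the variational reconstruction of a time-dependent activity from photon counts. A scanner records a list of events, each consisting of a time and a line of response. The list is sorted into time frames and detector cells, which gives a sinogram $g$. Bergounioux and Papoutsellis [2] proposed to reconstruct the whole image sequence by solving

$$\inf_{u\ge0}\ \int (Au-g\log Au)+\alpha\,F_{\boldsymbol\lambda}\#F_{\boldsymbol\mu}(u).\tag{1.1}$$

Here $A$ is the tomographic operator and the regularizer is the infimal convolution of two weighted space-time total variations. It is an anisotropic counterpart of the functional of Holler and Kunisch [5].

One motivation in [2] is the choice of frames: long frames lose temporal resolution, while short frames contain few counts. The question remains a practical one, since frames as short as 33 ms are now being reconstructed [14]. One might hope that temporal regularization removes the dilemma by sharing counts between frames. The existence, uniqueness and stability results of [2] do not decide this. Nor do they say how accurate (1.1) is or how large $\alpha$ should be.

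We answer these questions for the Radon transform over hyperplanes in $\mathbb R^d$, with a positive amount of uniform scatter. The case $d=2$ is planar PET. The activity is bounded, has bounded space-time variation, and has total mass at least $a$ at each time, where $a>0$ is fixed and sufficiently small. The number of counts is of order $n$ and the loss is $\int\min\{|u-f|^2,1\}$. The profiles $\boldsymbol\lambda,\boldsymbol\mu$ satisfy the assumptions of [2] and do not depend on $n$.

For equal frames of length $\Delta$, detector cells of size $h\le\min\{\Delta,n^{-1/2}\}$, and the best deterministic $\alpha$, the worst-case risk is as follows, up to logarithms.

| Frame duration | Risk of (1.1) |
|---|---|
| $\Delta\ge n^{-1/(2d)}$ | $\Delta$ |
| $n^{-1/2}\le\Delta\le n^{-1/(2d)}$ | $n^{-1/(2d)}$, the minimax rate |
| $n^{-1}\le\Delta\le n^{-1/2}$ | $(n\Delta)^{-1/d}$ |
| $\Delta\le n^{-1}$ | bounded away from zero |

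In the second range, one value of $\alpha$ works for all schedules, including those with unequal frames. A method that treats frames separately can attain the minimax rate only at the upper end of this range. Temporal regularization therefore replaces one admissible duration by a polynomially wide window.

Below the window, the data become more informative but the reconstruction becomes worse. The likelihood rewards small bright spots at chance intersections of lines of response, and a weight that suppresses these spots also removes true detail. For $\Delta\le n^{-1/2}(\log n)^{-2}$ we find the exact order of the risk, including its logarithmic factor. In the last range, failure persists when four constant weights are chosen freely with knowledge of the data and the activity, unless the activity has the form $f_1(t)+f_2(x)$.

Minimax rates for static emission tomography go back to Johnstone and Silverman [7]; see [3] for wavelet estimators. The closest result for BV classes is due to del Álamo and Munk [4]. They obtain nearly minimax rates for inverse problems, including Radon inversion, in Gaussian white noise and with a multiscale constraint in place of a likelihood. We borrow from them the strategy of interpolating between BV and a weak norm. Werner and Hohage [17] give upper bounds for penalized Poisson likelihood under source conditions. For dynamic PET, the works [11, 12] study optimal transport regularization, with existence for list-mode data and $\Gamma$-convergence. Our scatter term is the one in [11].

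Our upper bound uses standard tools: domination of the noise by the penalty, as in [6, 10], and the midpoint device for likelihoods [16]. We know of no earlier minimax result for (1.1), and of no earlier lower bound showing that it deteriorates as the frames are refined.

**Outline of the paper:** Section 2 contains estimates for the binned Radon transform and for Poisson sums. Section 3 defines the model and its risk. In Section 4 we obtain the rates for sufficiently large weights and compare them with those of arbitrary estimators. Section 5 treats short frames and list-mode data.

## 2. Preliminaries.

Let $\Omega$ be the open unit ball of $\mathbb R^d$, $d\ge2$, and let $\mathcal T=(0,1)$ and $Q=\mathcal T\times\Omega$. For $u\in\mathrm{BV}(Q)$, we write $|D_xu|$, $|D_tu|$ and $\mathrm{TV}(u)$ for its spatial, temporal and full total variations in $Q$. Total variation in $\mathbb R^{d+1}$ is denoted by $\mathrm V$. The extension by zero satisfies $\mathrm V(u)\le C\|u\|_{\mathrm{BV}}$. We refer to [1] for this and for the Poincaré and trace inequalities.

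We equip $\Sigma=\mathcal T\times S^{d-1}\times(-1,1)$ with the measure $dt\,d\theta\,ds$, where $d\theta$ has total mass one, and set

$$\mathcal Ru(t,\theta,s)=\int_{\Omega\cap\{x\cdot\theta=s\}}u(t,x)\,d\mathcal H^{d-1}(x),\qquad \mathcal Su(t,\theta,s)=\int_\Omega u(t,x)\,dx.$$

Functions on $\mathbb R^{d+1}$ are restricted to $Q$ before these operators are applied.

Partition $\mathcal T$ into intervals $I$, called *frames*, with smallest length $\Delta$ and largest length $\Delta'$. Partition $S^{d-1}$ into finitely many sets $\Theta$ of positive measure and diameter at most $h$, and $(-1,1)$ into intervals $S$ of length $h$. The products $I\times\Theta\times S$ are the *bins*, and $\Pi$ denotes averaging over bins. For a fixed scatter coefficient $\sigma>0$, put

$$A=\Pi(\mathcal R+\sigma\mathcal S),\qquad \gamma=1+2\sigma,\qquad \delta=\max\{\Delta,h\}.$$

The operator $A$ preserves positivity, and $\int_\Sigma Au=\gamma\int_Qu$. Constants $c,C$ depend only on $d$, $\sigma$ and the weight profiles of Section 3.1. They never depend on the bins.

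**Lemma 2.1.** *Let $K\subset\mathbb R^{d+1}$ be an axis-parallel cube of side $r\le2$.*

*(a) We have $\|A1_K\|_\infty\le Cr^{d-1}$ and $\|A1_K\|_2\le Cr^d$. The same holds for $\mathcal R+\sigma\mathcal S$.*

*(b) There are functions $w_K,w_K'\ge0$ on $\Sigma$ such that $|A\psi|\le(w_K+w_K')\mathrm V(\psi)$ for every $\psi\in\mathrm{BV}(\mathbb R^{d+1})$ vanishing outside $K$. They satisfy*

$$w_K\le\frac1\delta,\qquad \|w_K\|_1\le C\Big(r+\frac{r^2}\delta\Big),\qquad |\{w_K>0\}|\le C(r+\Delta')(r+h),$$

*and $w_K'\le\sigma$, $\|w_K'\|_1\le Cr$.*

*Proof.* The function $(\mathcal R+\sigma\mathcal S)1_K$ is at most $Cr^{d-1}$ and has integral at most $\gamma r^{d+1}$. Averaging preserves both bounds, which gives (a).

For (b), normalize $\mathrm V(\psi)=1$ and let $I_K$ be the time interval of $K$. Integrating in the direction $\theta$ and in time, respectively, gives almost everywhere

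$$\mathcal R|\psi|(t,\theta,s)\le |D\psi(t,\cdot)|(\mathbb R^d),\qquad \int\mathcal R|\psi|\,ds=\mathcal S|\psi|\le1_{I_K}(t).$$

We may thus take $w_K'=\sigma\Pi1_{I_K}$. On a bin with frame $I$ that contains $(t,\theta,x\cdot\theta)$ for some $(t,x)\in K\cap Q$ and some $\theta$, take

$$w_K=\min\Big\{\frac1{|I|},\ \frac1h,\ \frac r{|I|h}\Big\},$$

and put $w_K=0$ on the other bins.

For given $I$ and $\Theta$, the bins of the first kind have total length at most $C(r+h)$ in the variable $s$. This gives the support bound. At most two frames longer than $r$ meet $I_K$, and each contributes at most $C(r+h)\min\{1,r/h\}\le Cr$ to $\|w_K\|_1$. The other frames meeting $I_K$ have total length at most $3r$. They contribute at most $Cr(r+h)/\delta$, and $h\le\delta$. □

Part (a) bounds the $\mathrm L^2$ norm of the sinogram of a cube by its space-time perimeter, at every scale. This is why one regularization weight can serve all scales. The next lemma converts an error in the sinogram into an error in the image.

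**Lemma 2.2.** *For $v\in\mathrm{BV}(Q)$ and $0<r\le1$,*

$$\int_Q\min\{v^2,1\}\le C(\Delta'+r+hr^{1-d})\|v\|_{\mathrm{BV}}+Cr^{1-d}\int_\Sigma\min\{|Av|,|Av|^2\}.$$

*Proof.* Denote the last integral by $H$. Let $\bar v$ be obtained by averaging $v$ in time over each frame, and extend it by zero outside $\Omega$. Then $\|v-\bar v\|_1\le\Delta'|D_tv|$, and the spatial variation of $\bar v$ is at most $C\|v\|_{\mathrm{BV}}$. Spatial translations and rotations of size $Ch$ therefore change $\bar v$ by at most $Ch\|v\|_{\mathrm{BV}}$ in $\mathrm L^1$. Since $\Pi\mathcal Rv=\Pi\mathcal R\bar v$, it follows that

$$\|\mathcal R\bar v-\Pi\mathcal Rv\|_1\le Ch\|v\|_{\mathrm{BV}}.$$

Moreover,

$$\Pi\mathcal Rv=Av-\frac\sigma\gamma\iint Av\,d\theta\,ds.$$

Splitting $Av$ according to whether $|Av|>1$, we obtain

$$\mathcal R\bar v=q_1+q_2,\qquad \|q_1\|_1\le C(H+h\|v\|_{\mathrm{BV}}),\qquad \|q_2\|_2^2\le CH.$$

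Let $G_r$ be the spatial Gaussian kernel of width $r$. Define

$$B_rq(t,x)=\int(\phi_r*_sq)(t,\theta,x\cdot\theta)\,d\theta,\qquad \widehat{\phi_r}(\tau)=c_d|\tau|^{d-1}e^{-r^2\tau^2/2}.$$

For the appropriate $c_d$, the Fourier slice theorem [13] gives $B_r\mathcal R\bar v=G_r*\bar v$. Since $\widehat{\phi_1}\in\mathrm H^1(\mathbb R)$, the kernel $\phi_1$ is integrable, and scaling gives

$$\|B_rq\|_{\mathrm L^1(Q)}\le C\|\phi_r\|_1\|q\|_1\le Cr^{1-d}\|q\|_1.$$

The Fourier slice theorem, applied to the adjoint, also gives

$$\|B_rq\|_2^2\le C\sup_\tau\big(|\widehat{\phi_r}(\tau)|^2|\tau|^{1-d}\big)\|q\|_2^2\le Cr^{1-d}\|q\|_2^2.$$

Finally, $\|\bar v-G_r*\bar v\|_1\le Cr\|v\|_{\mathrm{BV}}$. The result follows from

$$\min\{v^2,1\}\le2|v-B_rq_2|+2|B_rq_2|^2.\qquad\square$$

Throughout, $L=\log n$, and $\|X\|_{(L)}=(\mathbb E|X|^L)^{1/L}$ for a random variable $X$. Taking a maximum over $n^C$ variables increases a common bound on this norm by at most the factor $e^C$. We use Bernstein's inequality in the following form.

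**Lemma 2.3.** *Let $(z_i)$ be a Poisson process on $\Sigma$ with intensity at most $Cn$, and let $(\varepsilon_i)$ be independent uniform signs. For bounded $w\ge0$,*

$$\Big\|\frac1n\sum_i\varepsilon_iw(z_i)\Big\|_{(L)}\le C\sqrt{\frac Ln}\,\|w\|_2+C\frac Ln\|w\|_\infty,\qquad \Big\|\frac1n\sum_iw(z_i)\Big\|_{(L)}\le C\|w\|_1+C\frac Ln\|w\|_\infty.$$

*Proof.* For $0\le s\le1/\|w\|_\infty$, the exponential formula for Poisson processes [8] bounds the logarithmic moment generating functions of the two unnormalized sums by $Cns^2\|w\|_2^2$ and $Cns\|w\|_1$. Apply Markov's inequality and integrate the tails. □

## 3. The variational model.

### 3.1. Space-time regularizer.

Let $\boldsymbol\lambda=(\lambda_1,\lambda_2)$ and $\boldsymbol\mu=(\mu_1,\mu_2)$ be Lipschitz functions of time, bounded away from zero, with $\mu_2/\lambda_2$ constant. They are fixed independently of $n$, except in Theorem 5.3(b). Following [2], set

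$$F_{\boldsymbol\lambda}(u)=|D_x(\lambda_1u)|+|D_t(\lambda_2u)|,\qquad \mathcal N(u)=\inf_{v+w=u}F_{\boldsymbol\lambda}(v)+F_{\boldsymbol\mu}(w),$$

where $v,w\in\mathrm{BV}(Q)$. By [2, Proposition 3.2 and Theorem 4.1], the seminorm $\mathcal N$ is lower semicontinuous on $\mathrm{BV}(Q)$ for the $\mathrm L^1$ topology, and

$$c\,\mathrm{TV}(\lambda_2u)\le\mathcal N(u)\le C\,\mathrm{TV}(\lambda_2u).\tag{3.1}$$

Fix a positive multiple $f_*$ of $1/\lambda_2$ with $f_*\le1/2$ and $\mathrm{TV}(f_*)\le1/2$. Then $\mathcal N(f_*)=0$. From (3.1), the Poincaré inequality and truncation, we get

$$\inf_{b\in\mathbb R}\|u-bf_*\|_{\mathrm{BV}}\le C\mathcal N(u),\qquad \mathcal N\big((u-bf_*)^+\big)\le C\mathcal N(u)\quad(b\in\mathbb R).\tag{3.2}$$

In particular, $\|u\|_*:=\mathcal N(u)+|\int_Qu|$ is equivalent to the BV norm.

### 3.2. Data, risk and critical weight.

Let $a_1=\min\{1,\frac12|\Omega|\inf f_*\}$. For $0<a\le a_1$, we consider the activities

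$$\mathcal F_a=\Big\{f\in\mathrm{BV}(Q):\ 0\le f\le1,\ \ \mathrm{TV}(f)\le1,\ \ \int_\Omega f(t,x)\,dx\ge a\text{ for a.e. }t\Big\}.$$

The events $z_1,\dots,z_N$ form a Poisson process with intensity $n(\mathcal R+\sigma\mathcal S)f$. This intensity lies between $\sigma an$ and $Cn$. **We assume throughout that $h\le n^{-1/2}$**, and that $n$ is large in terms of $a,d,\sigma,\boldsymbol\lambda,\boldsymbol\mu$.

If $g$ is the histogram of the events divided by $n$, problem (1.1) reads

$$\inf_{u\in\mathrm{BV}(Q),\ u\ge0}\ \mathcal E_\alpha(u),\qquad \mathcal E_\alpha(u)=\int_\Sigma Au-\frac1n\sum_{i=1}^N\log Au(z_i)+\alpha\mathcal N(u),\tag{$\mathcal P$}$$

with $\alpha>0$. For given bins, $A$ is bounded from $\mathrm L^1(Q)$ to $\mathrm L^\infty(\Sigma)$. Hence $\mathcal E_\alpha$ is coercive in BV and lower semicontinuous in $\mathrm L^1$, and a minimizer exists. We write $\hat u_\alpha$ for any choice of minimizer as a function of the counts. The loss and the worst-case risk are

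$$\ell(u,f)=\int_Q\min\{|u-f|^2,1\},\qquad \mathcal M_n(\alpha)=\sup_{f\in\mathcal F_a}\mathbb E\,\ell(\hat u_\alpha,f).$$

The loss dominates the squared $\mathrm L^2$ error of the reconstruction clipped to $[0,1]$. Because it is truncated, our lower bounds cannot be explained by large values on very small sets.

We call the binning *fine* if the frames have equal length and $\delta\le n^{-1/2}L^{-2}$. In that case set

$$k=\max\Big\{1,\frac{\log n}{\log(1/(n\delta^2))}\Big\},\qquad \alpha_n=\frac k{n\delta}.\tag{3.3}$$

For all other binnings set

$$\alpha_n=\frac{L^{3/2}}{\sqrt n}+\frac L{n\delta}.\tag{3.4}$$

In both cases $\alpha_n\ge n^{-1/2}\ge h$.

### 3.3. Optimality conditions.

**Lemma 3.1.** *Every minimizer $\hat u$ of $(\mathcal P)$ satisfies*

$$\frac1n\sum_i\frac{A\varphi(z_i)}{A\hat u(z_i)}\le\gamma\int_Q\varphi+\alpha\mathcal N(\varphi)\qquad(\varphi\in\mathrm{BV}(Q),\ \varphi\ge0).\tag{3.5}$$

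*Moreover, with $\eta=\ell(\hat u,f)^{1/2}+|N/n-\gamma\int_Qf|$,*

$$\|\hat u-f\|_1+\alpha\mathcal N(\hat u)\le C\eta,\tag{3.6}$$

*where $C$ depends only on $d$ and $\sigma$.*

*Proof.* For (3.5), compare $\hat u$ with $\hat u+s\varphi$, use subadditivity of $\mathcal N$, and let $s\downarrow0$. Differentiating $s\mapsto\mathcal E_\alpha(s\hat u)$ at $s=1$ gives

$$\gamma\int_Q\hat u+\alpha\mathcal N(\hat u)=\frac Nn.$$

Now $\|\hat u-f\|_1=\int(\hat u-f)+2\int(f-\hat u)^+$. Since $(f-\hat u)^+\le1$, the last integral is at most $(|Q|\,\ell(\hat u,f))^{1/2}$. This proves (3.6). □

The variable $N$ is Poisson with mean $n\gamma\int f$. Using also (3.2), we obtain

$$\mathbb E\eta\le(\mathbb E\,\ell(\hat u,f))^{1/2}+Cn^{-1/2},\qquad \inf_{b\in\mathbb R}\|f-bf_*\|_1\le C(1+\alpha^{-1})\eta.\tag{3.7}$$

## 4. Convergence rates.

We write $D_{KL}(p,q)=\int_\Sigma(p\log(p/q)-p+q)$. For $0<p\le C$ and $q>0$,

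$$c\int_\Sigma\min\{|p-q|,|p-q|^2\}\le\int_\Sigma(\sqrt p-\sqrt q)^2\le D_{KL}(p,q)\le\int_\Sigma\frac{(p-q)^2}q.\tag{4.1}$$

### 4.1. Bounds for arbitrary estimators.

**Proposition 4.1.** *The worst-case risk of an estimator over $\mathcal F_a$ is at least*

*(a) $cn^{-1/(2d)}$, even if it uses the unbinned events;*

*(b) $c\Delta'$, if it uses only the bin counts;*

*(c) $c\min\{1,(n\Delta)^{-1/(2d-1)}\}$, if the frames are equal and its values in each frame depend only on the counts of that frame.*

*Proof.* We may clip the estimator to $[0,1]$, so that the loss is the squared $\mathrm L^2$ distance. Let $\epsilon$ be a small fixed constant.

(a) Choose at least $cr^{-d}$ disjoint cubes $K_j\subset Q$ of side $r$, each with time interval $(0,r)$. The functions

$$f_\omega=f_*+\epsilon\sum_j\omega_j1_{K_j},\qquad \omega_j\in\{0,1\},$$

belong to $\mathcal F_{a_1}$. By (4.1) and Lemma 2.1(a), changing one coordinate of $\omega$ changes the law of the events by a relative entropy of at most $Cnr^{2d}$. For $r=cn^{-1/(2d)}$, Assouad's lemma [15] bounds the average risk over $\omega$ below by $cr^{-d}r^{d+1}=cr$.

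(b) Let $I_1,I_2$ be the halves of a longest frame. The activities $f_*\pm\epsilon(1_{I_1}-1_{I_2})$ give the same law of counts, and their squared distance is $c\Delta'$.

(c) Put $r=c\min\{1,(n\Delta)^{-1/(2d-1)}\}$. If $r\le2\Delta$, use (b). Otherwise, use the family from (a) with this $r$. At least $r/(2\Delta)$ frames lie in $(0,r)$. For the data of one such frame, the relative entropy between neighbors is at most $Cn\Delta r^{2d-1}\le C$. By Assouad's lemma, each of these frames contributes at least $c\Delta$ to the average risk. □

### 4.2. Control of the noise.

**Lemma 4.1.** *Assume $\alpha_n\le1$, and let $(z_i),(\varepsilon_i)$ be as in Lemma 2.3. Then*

$$W:=\sup_{\|\varphi\|_*\le1}\Big|\frac1n\sum_i\varepsilon_iA\varphi(z_i)\Big|\qquad\text{satisfies}\qquad\|W\|_{(L)}\le C\alpha_n.$$

*Proof.* Let $\mathcal D_j$ be the dyadic subcubes of $(-1,1)^{d+1}$ of side $r_j=2^{1-j}$. We stop at a level $J$ with $r:=r_J\ge1/n$, chosen below. Extend $\varphi$ by zero and denote its mean on $K$ by $\varphi_K$. Telescoping these means gives

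$$\varphi=\sum_{j=0}^J\sum_{K\in\mathcal D_j}c_K1_K+\sum_{K\in\mathcal D_J}\psi_K,\qquad \psi_K=(\varphi-\varphi_K)1_K.$$

If $\|\varphi\|_*\le1$, the Poincaré and trace inequalities on cubes yield

$$\sum_{K\in\mathcal D_j}|c_K|r_j^d\le C\quad(0\le j\le J),\qquad \sum_{K\in\mathcal D_J}\mathrm V(\psi_K)\le C.$$

By Lemma 2.1(b),

$$W\le C\sum_{j=0}^J\max_{K\in\mathcal D_j}\Big|\frac1{nr_j^d}\sum_i\varepsilon_iA1_K(z_i)\Big|+C\max_{K\in\mathcal D_J}\frac1n\sum_i(w_K+w_K')(z_i).$$

There are at most $CL$ levels and $n^C$ cubes. Lemmas 2.1 and 2.3 therefore give

$$\|W\|_{(L)}\le C\Big(\frac{L^{3/2}}{\sqrt n}+\frac L{nr}+r\Big)+C\max_{K\in\mathcal D_J}\Big\|\frac1n\sum_iw_K(z_i)\Big\|_{(L)}.\tag{4.2}$$

The last norm is at most $C(r+r^2/\delta+L/(n\delta))$. Taking $r\in[n^{-1/2},2n^{-1/2})$ proves the claim in case (3.4).

For fine binning, $\alpha_n\le1$ implies $\delta\ge1/n$, so $n\delta^2=n^{-1/k}$. Take $r\in[L\delta,2L\delta)$. Since $n\delta^2\le L^{-4}$, the bracket in (4.2) is at most $C/(n\delta)$. The number $N_K$ of points in $\{w_K>0\}$ is Poisson, with mean at most

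$$CL^2n\delta^2\le(n\delta^2)^{1/3}=n^{-1/(3k)}.$$

Thus $\mathbb E\exp(LN_K/(3k))\le e$. The inequality $y^L\le L^Le^y$ for $y\ge0$ gives $\|N_K\|_{(L)}\le Ck$. As $w_K\le1/\delta$, the last term of (4.2) is at most $Ck/(n\delta)$. □

**Proposition 4.2.** *There are constants $C_0\ge1$ and $c_0\in(0,1)$ with the following property. Let $f,f_0\in\mathcal F_a$ have the same integral, let the data be generated by $f$, and assume $C_0\alpha_n/a\le\alpha\le c_0$. With probability at least $1-1/n$, the midpoint $\bar u=(\hat u_\alpha+f_0)/2$ satisfies*

$$D_{KL}(Af,A\bar u)+\alpha\|\bar u-f_0\|_*\le C\big(D_{KL}(Af,Af_0)+\alpha\mathcal N(f_0)+\alpha^2\big).$$

*Proof.* For $R>0$ let $U_R=\{u\in\mathrm{BV}(Q):u\ge f_0/2,\ \|u-f_0\|_*\le R\}$, and put

$$Z(u)=\frac1n\sum_i\log\frac{Au}{Af_0}(z_i)-\int_\Sigma Af\log\frac{Au}{Af_0}.$$

This variable is centered, because the logarithm is constant on bins. By Jensen's inequality, the moments of $\sup_{U_R}|Z|$ can only increase if the integral is replaced by the corresponding sum over an independent copy of the events. The difference of the two sums is a sum over a Poisson process of twice the intensity, with independent uniform signs.

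We condition on its points and use the contraction inequality [9, Theorem 4.12]. It states that, for $1$-Lipschitz functions $\phi_i$ vanishing at zero and a bounded set of vectors $y$,

$$\Big\|\sup_y\Big|\sum_i\varepsilon_i\phi_i(y_i)\Big|\Big\|_{(L)}\le2\Big\|\sup_y\Big|\sum_i\varepsilon_iy_i\Big|\Big\|_{(L)}.$$

The map $y\mapsto\log(1+y/Af_0(z_i))$ is $2/(\sigma a)$-Lipschitz for $y\ge-Af_0(z_i)/2$. By Lemma 4.1,

$$\big\|\sup\nolimits_{U_R}|Z|\big\|_{(L)}\le CR\alpha_n/a.$$

For $C_0$ large and any fixed $R$, Markov's inequality gives

$$\mathbb P\big(\sup\nolimits_{U_R}|Z|\le\alpha R/2\big)\ge1-1/n.\tag{4.3}$$

Let $u$ lie on the segment $[f_0,\bar u]$. Then $u\ge f_0/2$, and $\mathcal E_\alpha(u)\le\mathcal E_\alpha(f_0)$ by convexity. The latter inequality reads

$$D_{KL}(Af,Au)+\alpha\mathcal N(u)\le D_{KL}(Af,Af_0)+\alpha\mathcal N(f_0)+Z(u).$$

Since $\int f=\int f_0$, inequality (4.1) gives, for $c_0$ small,

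$$\alpha\Big|\int_Q(u-f_0)\Big|\le\alpha\|Au-Af\|_1\le\tfrac12D_{KL}(Af,Au)+C\alpha^2.$$

With $B=D_{KL}(Af,Af_0)+2\alpha\mathcal N(f_0)+C\alpha^2$, it follows that

$$\tfrac12D_{KL}(Af,Au)+\alpha\|u-f_0\|_*\le B+Z(u).$$

Take $R=4B/\alpha$. On the event (4.3), the right side is at most $3B$ whenever $u\in U_R$. Hence no point of the segment is at distance exactly $R$ from $f_0$. The whole segment therefore lies in $U_R$, and the bound $3B$ applies to $\bar u$. □

### 4.3. The risk above the critical weight.

**Theorem 4.1 (Exact order for large weights).** *If $\alpha\ge C_0\alpha_n/a$, then*

$$c\min\{1,\Delta'+\alpha^{1/d}\}\le\mathcal M_n(\alpha)\le C\min\{1,\Delta'+\alpha^{1/d}\}.$$

*Proof.* The loss is bounded by $|Q|$, so for the upper bound we may assume $\alpha\le c_0$. Apply Proposition 4.2 with $f_0=f$. With probability at least $1-1/n$, the function $v=(\hat u_\alpha-f)/2$ satisfies

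$$\|v\|_{\mathrm{BV}}\le C,\qquad \int_\Sigma\min\{|Av|,|Av|^2\}\le C\alpha.$$

Since $h\le\alpha$, Lemma 2.2 with $r=\alpha^{1/d}$ gives $\ell(\hat u_\alpha,f)\le C(\Delta'+\alpha^{1/d})$. The exceptional event contributes at most $|Q|/n$.

For the lower bound, the term $\Delta'$ comes from Proposition 4.1(b). Fix a small nonzero radial function $\zeta\in\mathcal C_c^\infty(\Omega)$. For $0<r\le1$ set

$$\chi_r(t,x)=1_{(0,r)}(t)\,\zeta(x)\sin(x_1/r),\qquad f=f_*+\chi_r.$$

Then $f\in\mathcal F_{a_1}$, $|\chi_r|\le1/2$ and $\|\chi_r\|_2^2\ge cr$. As $\chi_r$ is odd in $x_1$, we have $\mathcal S\chi_r=0$. By the Fourier slice theorem and the rapid decay of $\hat\zeta$,

$$\|A\chi_r\|_2^2\le\|\mathcal R\chi_r\|_2^2\le Cr\int_{\mathbb R^d}|\hat\zeta(\xi-e_1/r)|^2|\xi|^{1-d}\,d\xi\le Cr^d.$$

Assume first that $\alpha\le c_0$. Proposition 4.2, with $f_0=f_*$ and the class $\mathcal F_{a_1}$, shows that with probability at least $1-1/n$,

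$$\|\hat u_\alpha-f_*\|_{\mathrm{BV}}\le C(r^d/\alpha+\alpha).$$

Let $v$ now be $\hat u_\alpha-f_*$ truncated to $[-1/2,1/2]$. The primitive of $\chi_r$ in $x_1$ is bounded by $Cr$ and has compact spatial support in $\Omega$. Thus $|\int v\chi_r|\le Cr|D_xv|$, and

$$\ell(\hat u_\alpha,f)\ge\|v-\chi_r\|_2^2\ge cr-Cr(r^d/\alpha+\alpha).$$

If $c'$ is a sufficiently small constant and $\alpha\le c'$, the choice $r^d=c'\alpha$ proves the claim. For $\alpha>c'$, take $r=1$. Then $f$ is a fixed function outside $\mathbb Rf_*$, and (3.7) gives $\mathbb E\,\ell(\hat u_\alpha,f)\ge c$. □

**Corollary 4.1 (The optimal window).** *Let $\alpha=3C_0a^{-1}L^{3/2}n^{-1/2}$. For every binning with $\delta\ge\frac12n^{-1/2}$ and $\Delta'\le n^{-1/(2d)}$,*

$$\mathcal M_n(\alpha)\le Ca^{-1/d}\,n^{-1/(2d)}(\log n)^{3/(2d)}.$$

*This is the minimax rate over $\mathcal F_a$, up to the logarithmic factor.*

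*Proof.* Combine (3.4), Theorem 4.1 and Proposition 4.1(a). □

**Remark 4.1.** *The frames in Corollary 4.1 may be unequal, and the weight need not be adapted to their lengths. The lower restriction concerns $\delta=\max\{\Delta,h\}$. Arbitrarily short frames are thus admissible when $\frac12n^{-1/2}\le h\le n^{-1/2}$.*

## 5. Short frames.

In this section the binning is fine. We show that the weight (3.3), which can be much larger than $n^{-1/2}$, is necessary.

### 5.1. Inflated events and chance coincidences.

Let $Q_0=(1/4,3/4)\times\{|x|<1/2\}$. For $y=(t_y,x_y)\in Q_0$, define

$$V_y=\{(t,\theta,s):\ |t-t_y|<\delta,\ |s-x_y\cdot\theta|<\delta\}.$$

This set has measure $4\delta^2$. The sets $V_y$ cover $\Sigma_0=\{1/4<t<3/4,\ |s|<1/2\}$, as one sees by taking $y=(t,s\theta)$.

Suppose that $f\le bf_*$. We call an event $z_i$ *inflated* if $A\hat u(z_i)>2bAf_*(z_i)$. The next lemma says that an accurate minimizer inflates few events, although a small weight forces it to inflate most events of every large cluster.

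**Lemma 5.1.** *For every minimizer $\hat u$, with $\eta$ as in Lemma 3.1:*

*(a) at most $Cn\eta$ events are inflated;*

*(b) each $V_y$ contains at most $Cb(n\delta^2+\alpha n\delta)$ events that are not inflated.*

*Proof.* (a) Put $\varphi=(\hat u-bf_*)^+\le|\hat u-f|$. By (3.2) and (3.6), the right side of (3.5) is at most $C\eta$. Since $A\varphi\ge A\hat u-bAf_*$, each inflated event contributes at least $1/(2n)$ to the left side.

(b) Let $\varphi_y$ be the indicator of $\{|t-t_y|<2\delta,\ |x-x_y|<4\delta\}$. Every point of a bin that meets $V_y$ satisfies $|t-t_y|<2\delta$ and $|s-x_y\cdot\theta|<3\delta$. Hence

$$A\varphi_y\ge c\delta^{d-1}\ \text{ on }V_y,\qquad \int_Q\varphi_y\le C\delta^{d+1},\qquad \mathrm{TV}(\varphi_y)\le C\delta^d.\tag{5.1}$$

At an event that is not inflated, $A\hat u\le Cb$. Insert $\varphi_y$ in (3.5). □

We next show that clusters of size comparable to $k$ are so numerous that a positive fraction of all events is needed to break them up.

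**Lemma 5.2.** *Consider a Poisson process of constant intensity $\nu=\sigma an$ on $\Sigma$, and let $m=\lceil k/16\rceil$. Let $X$ be the least number of points whose removal leaves fewer than $m/2$ points in every $V_y$. Then $\mathbb EX\ge c\nu$.*

*Proof.* If $m=1$, all points in $\Sigma_0$ must be removed, so $\mathbb EX\ge\nu/2$. Assume $m\ge2$. Then $k>16$, $m\le L$, and

$$n^{-1/16}\le n\delta^2=n^{-1/k}\le L^{-4}.$$

Let $Y\subset Q_0$ be a grid with spacing $2\delta$ in time and $\delta^{3/4}$ in space. Its number $M$ of spatial positions is comparable to $\delta^{-3d/4}$, and $\#Y\ge cM/\delta$. Put

$$\rho=4\nu\delta^2,\qquad \rho_{yy'}=\nu|V_y\cap V_{y'}|,\qquad q=\frac{\rho^{m-1}}{(m-1)!}.$$

For different grid times, $\rho_{yy'}=0$. For equal times and different positions, a point of the intersection must satisfy $|(x_y-x_{y'})\cdot\theta|<2\delta$. Therefore $\rho_{yy'}\le C\rho\delta/|x_y-x_{y'}|$. Since $d\ge2$, this gives

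$$\max_{y'\ne y}\rho_{yy'}\le C\rho\delta^{1/4},\qquad \sum_{y'\ne y}\rho_{yy'}\le C\rho\delta M.\tag{5.2}$$

Call a pair $(y,T)$ a *cluster* if $y\in Y$ and $T$ is a set of $m$ points of the process in $V_y$. Let $H$ be the number of clusters, and let $\deg z$ be the number containing the point $z$. An admissible removal deletes at least $m/2$ points of each cluster. Two applications of the Cauchy–Schwarz inequality give

$$\frac m2H\le X^{1/2}\Big(\sum_z(\deg z)^2\Big)^{1/2},\qquad \mathbb EX\ge\frac{(m\,\mathbb EH)^2}{4\,\mathbb E\sum_z(\deg z)^2}.\tag{5.3}$$

We compute these expectations by the multivariate Mecke formula [8]. First, $m\,\mathbb EH=\#Y\rho q$. Next, we classify two clusters containing $z$ by the number $j$ of their other common points:

$$\mathbb E\sum_z(\deg z)^2=\sum_{y,y'\in Y}\rho_{yy'}\sum_{j=0}^{m-1}\frac{\rho_{yy'}^{\,j}}{j!}\Big(\frac{\rho^{m-1-j}}{(m-1-j)!}\Big)^2.$$

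For $y\ne y'$, the inner sum is at most $q^2\exp(m^2\rho_{yy'}/\rho^2)$. By (5.2), the exponent is at most $Ca^{-1}L^2n^{-1/16}\le1$. For $y=y'$, the inner sum equals

$$q\sum_{i=0}^{m-1}\binom{m-1}i\frac{\rho^i}{i!}\le qe^{m\rho}\le Cq.$$

Consequently,

$$\mathbb E\sum_z(\deg z)^2\le C\,\#Y\rho\,(q+q^2\delta M).$$

For large $n$ we have $\rho/m\ge(n\delta^2)^2$, whence $q\ge n^{-2(m-1)/k}\ge n^{-1/8}$. Also $\delta M\ge c\delta^{-1/2}\ge cn^{1/4}$. The term $q^2\delta M$ therefore dominates, and (5.3) gives

$$\mathbb EX\ge c\,\frac{\#Y\rho}{\delta M}\ge c\nu.\qquad\square$$

### 5.2. Necessity of the critical weight.

**Theorem 5.1 (Failure below the critical weight).** *There is a constant $c_1>0$ with the following property. Assume that the binning is fine, $f\in\mathcal F_a$, and $f\le bf_*$ with $0<b\le1/\inf f_*$. If $\alpha\le c_1\alpha_n/b$, then*

$$\mathbb E\,\ell(\hat u_\alpha,f)\ge ca^2.$$

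*In particular, this holds for every $f\in\mathcal F_a$ when $\alpha\le c_1(\inf f_*)\alpha_n$.*

*Proof.* By Lemma 5.1(b), each $V_y$ contains at most $CL^{-4}+Cc_1k$ events that are not inflated. For $c_1$ small, this is less than $m/2$.

The intensity of the events is at least $\sigma an$, so independent thinning produces a subprocess as in Lemma 5.2. Deleting its inflated events is an admissible removal. Lemmas 5.1(a) and 5.2 give

$$c\sigma an\le\mathbb EX\le Cn\,\mathbb E\eta.$$

We conclude by (3.7). □

**Theorem 5.2 (Exact order for short frames).** *There is $a_0>0$, depending only on $d,\sigma,\boldsymbol\lambda,\boldsymbol\mu$, such that for $0<a\le a_0$ and every fine binning,*

$$\inf_{\alpha>0}\mathcal M_n(\alpha)\ \asymp\ \min\Big\{1,\Big(\frac k{n\delta}\Big)^{1/d}\Big\},$$

*with $k$ as in (3.3). The implied constants may depend on $a$, but not on $n$ or the bins.*

*Proof.* The upper bound is Theorem 4.1 with $\alpha=C_0\alpha_n/a$.

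For the lower bound, put $b=\min\{1,c_1a_1/C_0\}$ and $a_0=ba_1$. If $\alpha\ge C_0\alpha_n/a_1$, apply Theorem 4.1 to the subclass $\mathcal F_{a_1}\subset\mathcal F_a$. It gives a risk of at least $c\min\{1,\alpha_n^{1/d}\}$. If $\alpha<C_0\alpha_n/a_1$, then $\alpha\le c_1\alpha_n/b$. Theorem 5.1, applied to $f=bf_*\in\mathcal F_{a_0}$, gives a risk of at least $ca_0^2$. □

**Corollary 5.1 (Dependence on the frame duration).** *Let $0<a\le a_0$ and $s>0$. For equal frames with $\Delta\asymp n^{-s}$ and $h\le\min\{\Delta,n^{-1/2}\}$,*

$$\inf_{\alpha>0}\mathcal M_n(\alpha)=n^{-\min\{s,\ 1/(2d),\ (1-s)^+/d\}+o(1)}.$$

*Proof.* For $s\le1/2$, use Theorem 4.1 and Proposition 4.1(a),(b). For $s>1/2$, use Theorem 5.2. □

The same results give the table of the introduction uniformly in $\Delta$, since $k\le L$.

**Remark 5.1.** *So far we have used only that $\mathcal N$ is a lower semicontinuous seminorm satisfying (3.1). The conclusions therefore also hold for a single space-time total variation and for the Holler–Kunisch functional [5] with fixed parameters.*

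### 5.3. The list-mode limit.

When $\delta=O(1/n)$, a frame contains a bounded number of events on average. In this range we can allow the weights to depend on the data, and we can let the anisotropy vary without restriction.

**Theorem 5.3 (Inconsistency for list-mode data).** *Assume that the frames are equal and $n\delta\le B$ for a fixed $B\ge1$. Fix $f\in\mathcal F_a$. In each of the following cases there is $c_f>0$ such that, with probability tending to one, all the indicated minimizers satisfy $\ell(\hat u,f)\ge c_f$.*

*(a) The activity $f$ is not a multiple of $f_*$, and $\hat u$ ranges over the minimizers for all $\alpha>0$.*

*(b) The activity $f$ is not of the form $f_1(t)+f_2(x)$, and $\hat u$ ranges over the minimizers for $\alpha=1$ and all positive constant weights $\lambda_1,\lambda_2,\mu_1,\mu_2$.*

*Proof.* With probability tending to one, $\Sigma_0$ contains at least $\sigma an/4$ events and $|N/n-\gamma\int f|\le n^{-1/4}$. We work on this event and replace $\eta$ by the upper bound $\ell(\hat u,f)^{1/2}+n^{-1/4}$. It suffices to bound this number below by a positive constant, so we may assume that it is small.

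(a) By Lemma 5.1(a) with $b=1/\inf f_*$, some event in $\Sigma_0$ is not inflated. Lemma 5.1(b) then gives $\alpha\ge c/B$. By (3.7), the $\mathrm L^1$ distance from $f$ to $\mathbb Rf_*$ is at most $CB\eta$, as required.

(b) In this part, constants do not depend on the weights. By symmetry, assume $\lambda_1\le\mu_1$. By (3.6), we can write $\hat u=v+w$ with

$$\|\hat u-f\|_1+F_{\boldsymbol\lambda}(v)+F_{\boldsymbol\mu}(w)\le C\eta.\tag{5.4}$$

The truncation bound (3.2) was obtained for fixed weights. To avoid it, we first rebalance the two components and then truncate them separately.

Let $P$ be averaging in time over $J=\lceil\sqrt\eta/\lambda_2\rceil$ equal intervals. It increases neither $|D_x\cdot|$ nor $|D_t\cdot|$. Moreover,

$$\|v-Pv\|_1\le\frac{|D_tv|}J\le C\sqrt\eta,\qquad \lambda_2|D_tP\hat u|\le4(J-1)\lambda_2\|\hat u\|_1\le C\sqrt\eta.$$

Define

$$v'=v+Pw=P\hat u+v-Pv,\qquad w'=w-Pw=\hat u-v'.$$

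We estimate the spatial variation of $v'$ by its first expression, using $\lambda_1\le\mu_1$, and its temporal variation by the second. This gives

$$F_{\boldsymbol\lambda}(v')+F_{\boldsymbol\mu}(w')+\|v'-Pf\|_1+\|w'-(f-Pf)\|_1\le C\sqrt\eta.$$

Both $Pf$ and $f-Pf$ are at most one. Hence $\varphi=(v'-1)^++(w'-1)^+$ satisfies

$$\varphi\ge\hat u-2,\qquad \int_Q\varphi+\mathcal N(\varphi)\le C\sqrt\eta.$$

By (3.5), at most $Cn\sqrt\eta$ events satisfy $A\hat u(z_i)>4A1_Q(z_i)$. For small $\eta$, some event in $\Sigma_0$ therefore has $A\hat u(z_i)\le C$.

Put $\omega=\min\{\max(\lambda_1,\lambda_2),\max(\mu_1,\mu_2)\}$. The test function in (5.1) has $\mathcal N(\varphi_y)\le C\omega\delta^d$. Applying (3.5) with a set $V_y$ that contains this event gives $1\le C(n\delta^2+\omega n\delta)$. Thus $\omega\ge c/B$.

By (5.4), each of $v,w$ now has either spatial or temporal variation at most $CB\eta$. For $\psi\in\mathcal C_c^\infty(Q)$ and $1\le j\le d$, one integration by parts in each component yields

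$$\Big|\int_Qf\,\partial_t\partial_{x_j}\psi\Big|\le C_\psi B\eta.$$

Since $f$ is not of the form $f_1(t)+f_2(x)$, the left side is positive for some $\psi$ and $j$. This bounds $\eta$ below. □

## 6. Conclusion.

For bounded BV activities observed with uniform scatter and fine detectors, the model of [2] is minimax optimal, up to a logarithm, for all frame durations between $n^{-1/2}$ and $n^{-1/(2d)}$. Separate reconstruction of the frames cannot achieve this. Below the window, chance coincidences force a larger weight, and Theorem 5.2 gives the exact order of the resulting risk. This deterioration belongs to the estimator and not to the data: merging short frames into frames of length about $n^{-1/2}$ restores the rate of Corollary 4.1.

We have not determined whether a logarithmic loss is necessary inside the window. Theorem 5.2 concerns fixed profiles and a deterministic overall weight that must serve a range of activity levels. Data-dependent weights and arbitrary constant anisotropies are covered only in the list-mode range of Theorem 5.3. The case without scatter and the line transform of fully three-dimensional PET require different estimates.
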